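\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\ev}{\mathcal E}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\inte}{int}

\title{Exact Logarithmic Regret for Interactive Decision Making\\ with Continuous Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

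\begin{document}
\maketitle

\begin{abstract}
Dong and Ma gave an algorithm whose regret has the Graves--Lai constant in general interactive decision making with finitely many decisions. We extend their theorem to compact decision sets in $\R^k$. When the optimal decision moves continuously with the instance, the Graves--Lai program changes in three ways. Tracking the optimum adds a Cram\'er--Rao cost. The tracking errors supply information of order $\ln n$, which replaces part of the exploration. Finally, the information required against an alternative becomes $\tau\ln n$, where the exponent $\tau$ can be fractional and larger than one. Our algorithm attains the value of the resulting program at every instance. For real-analytic classes with finitely many observations, no algorithm with subpolynomial worst-case regret does better at almost any instance whose optimum is isolated or a nondegenerate interior maximum. The exceptional null set is unavoidable. For finite decision sets we recover the upper bound of Dong and Ma without their third condition.
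\end{abstract}

\section{Introduction}
Instance-optimal regret bounds describe the cost of learning one particular environment. The classical description is a linear program \citep{lr85,gl97}: buy, as cheaply as possible, $\ln n$ units of information against each instance that has another optimal decision. \citet[Theorem 5.2]{dm} attain the value of this program in general interactive decision making, assuming a finite decision set and three regularity conditions.

Finiteness is central to their method. The algorithm identifies the optimal decision exactly and then plays it at no cost. A price, a dose or a feedback gain can only be estimated, and the learner has to keep adjusting it. If near-optimal decisions are informative, the error in round $t$ has order $t^{-1/2}$ and costs order $1/t$. Estimation then contributes to the leading $\ln n$ term, and it interacts with exploration.

We determine the resulting constant. At an instance $f$ it is the value of
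\begin{equation}\label{eq:intro}
\inf_{w\ge0}\ \tfrac12\tr(H\Sigma)+\sum_\pi w_\pi\Delta_f(\pi)
\quad\text{s.t.}\quad
\sum_\pi w_\pi\KL(f[\pi]\|g[\pi])+\tfrac12\tr(Q_g\Sigma)\ge\tau(f,g),
\end{equation}
with one constraint for each instance $g$ that agrees with $f$ at the optimal decision of $f$. Here $\Delta_f$ is the gap function, $H$ is its Hessian at the optimum, and $\Sigma/t$ is the covariance of the tracking error. The trace in the constraint is the information about $g$ that these errors provide for free. The exponent $\tau(f,g)$ accounts for multiplicity: a single alternative may imitate polynomially many distinguishable neighbors of $f$, and the learner must guard against all of these confusions together.

The algorithm uses a short pilot experiment to choose a neighborhood of the true instance. It then explores according to \eqref{eq:intro} and tracks the optimal decision by stochastic approximation. A monitor weighs the regret under every possible instance against the evidence that this instance is false, and restarts the algorithm when the evidence is insufficient.

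Our upper bound (Theorem~\ref{thm:upper}) contains the theorem of Dong and Ma. Our lower bound (Theorem~\ref{thm:lower}) matches it almost everywhere in analytic classes, with no transversality assumption on the alternatives. Section~\ref{sec:examples} gives a pricing problem with $\tau=4/3$, in which the optimal constant is the estimation cost plus exactly $5/6$ of the Graves--Lai constant.

\subsection{Additional Related Works}
\paragraph{Instance-optimal algorithms.}
\citet{gl97} treat finite sets of control laws. \citet{cmp17} and \citet{ls17} treat structured and linear bandits with finitely many arms. Our pattern of a pilot, an optimized exploration phase and a backup comes from \citet{ls17} and \citet{dm}. The closest later work is \citet{wf23}, who prove non-asymptotic bounds for general classes. They need a positive minimum gap at the true instance, which fails at every non-isolated optimum in our setting. \citet{ram26} characterizes, through e-processes, when the classical bound is attainable in unstructured bandits with finitely many arms. The leading constant in all these works is of Graves--Lai type.

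\paragraph{Continuous decisions.}
The estimation cost goes back to \citet{lr79}, and our tracker is modeled on their adaptive designs. \citet{br12} obtain logarithmic regret in pricing when all prices are informative. In linear-quadratic control, \citet{zs22} and \citet{liu26} relate the order of the regret to the information available under the optimal controller. To our knowledge, the constraints in \eqref{eq:intro} are new.

\paragraph{Techniques.}
We use the method of mixtures \citep{rob70} and the almost-everywhere efficiency argument of Le Cam and H\'ajek (see \citealp[Chapter 8]{vdv}). The counting step in the lower bound follows an idea of \citet{ris84}. Fractional volume exponents play a related role in singular learning theory \citep{wat09}.

\section{Setup and Notations}
\paragraph{Additional notations.}
Throughout, $L=\ln n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A \emph{statistic} is a bounded measurable map from observations to a Euclidean space, and $p\chi$ denotes the integral of a statistic $\chi$ against a signed density $p$. The letter $K$ denotes a constant that does not depend on $n$ and may change between lines.

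\paragraph{Interactive decision making problems.}
The decision set $\Pi\subset\R^k$ is compact. An instance $f\in\F$ assigns to each decision $\pi$ a density $f[\pi]$, with respect to a fixed $\sigma$-finite measure, and a mean reward $R_f(\pi)\in[0,1]$. Distinct instances have different observation laws at some decision. The learner knows $\F$ and the horizon $n$. In round $t$ it chooses $\pi_t$ and sees $o_t\sim f[\pi_t]$. Put
\[
\Delta_f(\pi)=\max_{\pi'}R_f(\pi')-R_f(\pi),\qquad \reg_{f,n}=\E_f\sum_{t\le n}\Delta_f(\pi_t).
\]
We write $P_{f,n}$ for the law of the history, and $\pi_f$ for the optimal decision when it is unique.

\begin{cond}\label{c:basic}
$\F$ is a compact metric space, and $R_f(\pi)$ and $f[\pi]\in L^1$ are continuous in $(f,\pi)$. On $\F\times\inte\Pi$, the densities are locally bounded away from zero, the map $\pi\mapsto f[\pi]\in L^\infty$ is differentiable, and $R_f$ is twice differentiable. On that set, $f[\pi]$ and $\nabla f[\pi]$ (both in $L^\infty$) and $\nabla^2R_f(\pi)$ are continuous in $(f,\pi)$.
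\end{cond}
We always assume Condition~\ref{c:basic}. A finite $\Pi$ has empty interior, so only the first sentence then applies. By compactness, $\pi_f$ is continuous on the set where it is defined.

\paragraph{Consistent algorithms.}
An algorithm is \emph{consistent} if $\reg_{f,n}=o(n^p)$ for all $f$ and all $p>0$. It is \emph{uniformly consistent} if $\sup_f\reg_{f,n}=o(n^p)$ for all $p>0$.

\section{Main Results}
Section~\ref{sec:comp} defines the complexity measure and states the lower bound. Section~\ref{sec:alg} gives the algorithm and its guarantee.

\subsection{Complexity Measure and Regret Lower Bounds}\label{sec:comp}
We first describe the instances at which the optimum can be tracked using near-optimal decisions alone.

\begin{definition}\label{def:reg}
An instance $f$ is \emph{regular}, with \emph{admissible covariance} $\Sigma$, if all $f'$ near $f$ have a unique optimal decision and one of the following holds.
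\begin{itemize}
\item[(i)] $\pi_{f'}=\pi_f$ for all $f'$ near $f$, and $\Sigma=0$.
\item[(ii)] $\pi_f\in\inte\Pi$, and there are a statistic $\varphi$ and a map $\Psi$ such that, for all $f'$ near $f$,
\[
\pi_{f'}=\Psi(p_{f'}),\qquad p_{f'}=f'[\pi_{f'}]\varphi-A\pi_{f'}.
\]
Here $A$ is the Jacobian of $\pi\mapsto f[\pi]\varphi$ at $\pi_f$, the map $\Psi$ is $C^1$ near $p_f$, and $\Sigma=\Psi'(p_f)\Cov_{f[\pi_f]}(\varphi)\Psi'(p_f)^\top$.
\end{itemize}
\end{definition}
For finite $\Pi$, every instance with a unique optimum satisfies (i). In the setting of Theorem~\ref{thm:lower}, regularity is almost everywhere necessary for logarithmic regret.

\paragraph{Information from tracking.}
Let $\Lambda(f)=\{g\in\F:g[\pi_f]=f[\pi_f]\}$. If $\pi_f\in\inte\Pi$, define for $g\in\Lambda(f)$
\[
H=\nabla^2\Delta_f(\pi_f),\qquad \sigma_g=\frac{\nabla(f-g)[\pi_f]}{f[\pi_f]},\qquad Q_g=f[\pi_f](\sigma_g\sigma_g^\top).
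\]
Otherwise put $H=Q_g=0$. In the interior case, Taylor's formula gives
\begin{equation}\label{eq:klquad}
\KL(f[\pi_f+y]\,\|\,g[\pi_f+y])=\tfrac12y^\top Q_gy+o(|y|^2)\quad\text{uniformly in }g\in\Lambda(f).
\end{equation}
Errors with covariance $\Sigma/t$ therefore provide about $\frac12\tr(Q_g\Sigma)\ln n$ units of information in total.

\paragraph{The required information.}
Let $U$ be a compact neighborhood of $f$ on which optimal decisions are unique, and let $\chi$ be a statistic. For $g'\in\F$, $c\in\R^k$ and $\delta>0$, set
\begin{align}
\omega_\delta(g',c)&=\max\big\{\Delta_{g'}(\pi_{f'}):\ f'\in U,\ |\pi_{f'}-c|\le\delta,\ |(f'-g')[\pi_{f'}]\chi|\le\delta\big\},\label{eq:omega}\\
S_\delta(g')&=\delta^{-k-2}\int_{\R^k}\omega_\delta(g',c)\,dc,\nonumber
\end{align}
where $\max\emptyset=0$. The function $\omega_\delta$ is upper semicontinuous.

If the last constraint in \eqref{eq:omega} holds, then $g'$ can pass for $f'$ during about $\delta^{-2}$ rounds, at a cost of $\Delta_{g'}(\pi_{f'})$ per round. Up to constants, $S_\delta(g')$ adds these costs over decisions that are $\delta$ apart. Define
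\begin{equation}\label{eq:tau}
\tau(f,g)=\inf_{U,V,\chi}\ \limsup_{\delta\downarrow0}\frac{\ln\big(1+\sup_{g'\in V}S_\delta(g')\big)}{\ln\delta^{-2}},
\end{equation}
where $V$ ranges over neighborhoods of $g$. By construction, $\tau(f,\cdot)$ is upper semicontinuous and $0\le\tau\le1+k/2$. In case (i) we have $\tau\le1$.

\paragraph{The complexity measure.}
For finitely supported $w:\Pi\to\R_+$, let $W_w(g)=\sum_\pi w_\pi\KL(f[\pi]\|g[\pi])$. Define
\begin{equation}\label{eq:comp}
\C(f,\Sigma)=\tfrac12\tr(H\Sigma)+\inf\Big\{\sum_\pi w_\pi\Delta_f(\pi):\ W_w(g)+\tfrac12\tr(Q_g\Sigma)\ge\tau(f,g)\ \ \forall g\in\Lambda(f)\Big\}.
\end{equation}
Let $\C(f)$ be the infimum of $\C(f,\Sigma)$ over admissible $\Sigma$, with $\C(f)=\infty$ if $f$ is not regular. The next lemma is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
A regular $f$ has an open neighborhood $V_0$ and a statistic $\chi_0$ such that
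\[
\Delta_g(\pi_{f'})+|\pi_{f'}-\pi_g|^2\le|(f'-g)[\pi_{f'}]\chi_0|^2\qquad\text{for all }f',g\in V_0.
\]
Moreover, $\tau(f,\cdot)=0$ on $V_0$, and some $w^0$ satisfies $W_{w^0}\ge1$ on $\F\setminus V_0$. In particular, $\C(f)<\infty$.
\end{lemma}

The lower bound uses one more condition. It allows, for example, finite unions of analytic parametric families.

\begin{cond}\label{c:an}
The observation space is finite, $\Pi$ is subanalytic, and $\F$ is identified with a compact subanalytic subset of a Euclidean space. The probabilities $f[\pi](o)$ are positive. They and $R_f(\pi)$ extend to real-analytic functions on a neighborhood of $\F\times\Pi$.
\end{cond}

A \emph{chart} is an analytic map $\theta\mapsto f_\theta$ that sends an open neighborhood of a closed cube $\Theta\subset\R^d$ homeomorphically onto an open subset of $\F$. We require the optimal decision $\pi_\theta$ to be unique, and to be either a fixed isolated point of $\Pi$ or always an interior point with $H\succ0$. By stratification and the implicit function theorem, charts cover all instances with such an optimum outside a nowhere dense subanalytic set, and $\pi_\theta$ is analytic.

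Let $D_\theta$ be the Jacobian of $\pi_\theta$. Let $J_\theta$ be the Fisher information of $\theta'\mapsto f_{\theta'}[\pi_\theta]$ at $\theta'=\theta$. Put $\Sigma_\theta=D_\theta J_\theta^+D_\theta^\top$, where $J_\theta^+$ is the pseudoinverse.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{c:an}, and fix a chart and a uniformly consistent algorithm. For almost every $\theta\in\Theta$ the following holds. If $\ker J_\theta\subseteq\ker D_\theta$, then $f_\theta$ is regular, $\Sigma_\theta$ is admissible, and
\[
\limsup_{n\to\infty}\frac{\reg_{f_\theta,n}}{\ln n}\ge\C(f_\theta,\Sigma_\theta)\ge\C(f_\theta).
\]
Otherwise the limit superior is infinite.

For an algorithm that is only consistent, the same holds with $\tau(f,\cdot)$ replaced in \eqref{eq:comp} by $\tau^\circ(f,\cdot)$, the indicator of the closure of $\{g\in\Lambda(f):\Delta_g(\pi_f)>0\}$.
\end{theorem}

\subsection{Asymptotically Optimal Algorithms}\label{sec:alg}
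Our main theorem needs only Condition~\ref{c:basic}. The algorithm takes an arbitrary backup algorithm as input.

\begin{theorem}\label{thm:upper}
For every $f\in\F$, the regret of Alg.~\ref{alg} satisfies
\[
\limsup_{n\to\infty}\frac{\reg_{f,n}}{\ln n}\le\C(f).
\]
For all large $n$, its regret exceeds that of the backup by at most $\ln^6n$, simultaneously on all instances. If every instance is regular, then $\sup_f\reg_{f,n}=O(\ln n)$ for any backup.
\end{theorem}

Together, the two theorems identify the optimal constant.

\begin{corollary}\label{cor}
Assume Condition~\ref{c:an} and that a uniformly consistent algorithm exists. With that algorithm as the backup, Alg.~\ref{alg} is uniformly consistent. At almost every point of every chart, its value of $\limsup_n\reg_{f,n}/\ln n$ equals $\C(f)$. Any other uniformly consistent algorithm has a smaller value only on a null subset of the chart.
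\end{corollary}

The algorithm is built from a countable list of \emph{routines}, constructed in Section~\ref{sec:upper}. Routine $i$ is designed for an open set $U_i\subseteq\F$, on which it has regret at most $v_iL$. It explores and then tracks the optimum, and it may stop early by raising an alarm. The sequences $\epsilon_n\to0$ and $m_n\to\infty$ are chosen in Appendix~\ref{app:upper}.

\begin{algorithm}[h]
\caption{Track-and-Monitor (halts when round $n$ ends)}\label{alg}
\begin{algorithmic}[1]
\For{$\lceil L\rceil$ attempts, each using fresh data}
\State \textbf{Step 1: Initialization.} Use at most $\sqrt L$ rounds to compute an estimate $\hat f$.
\State Among the $i\le m_n$ for which $U_i$ contains the closed $\epsilon_n$-ball around $\hat f$, choose one with the least $v_i$. If there is none, end this attempt.
\State \textbf{Step 2: Exploration.} Play each $\pi$ exactly $\lceil w_\pi L\rceil$ times, where $w$ is the allocation of routine $i$.
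\State \textbf{Step 3: Monitored tracking.} Run the tracker of routine $i$ until its alarm \eqref{eq:alarm} is raised.
\EndFor
\State Run the backup, with horizon parameter $n$, for the remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Proof Sketches of the Main Results}
This section states the main lemmas. Complete proofs are in the appendices.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
Assume Condition~\ref{c:an} and fix a chart. The first lemma shows that $\tau$ is the required amount of information.

\begin{lemma}\label{lem:info}
For a uniformly consistent algorithm, there is an infinite set $\mathcal N$ of horizons such that, for almost every $\theta$ with $\reg_{f_\theta,n}=O(L)$,
\[
\liminf_{n\in\mathcal N}\KL(P_{f_\theta,n}\|P_{g,n})/L\ge\tau(f_\theta,g)\qquad\text{for all }g\in\Lambda(f_\theta).
\]
For a consistent algorithm, the same holds with $\tau^\circ$.
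\end{lemma}

Under one alternative, the decisions cannot concentrate near many separated points at once. This forces a large divergence from most of the instances that the alternative imitates. The difficulty is that these instances may form a very thin set. We use o-minimality to show that, as the alternative varies, they cover almost all of the relevant part of the chart.

The second lemma bounds the fluctuations of the decisions from below.

\begin{lemma}\label{lem:cr}
Fix a consistent algorithm, an infinite set $\mathcal N$ of horizons, a matrix $P\succ0$ and $r,b>0$. With $y_t=\pi_t-\pi_\theta$, for almost every $\theta$,
\[
\limsup_{n\in\mathcal N}\frac1L\sum_{t\le n}\E_{f_\theta}\big[y_t^\top Py_t\,\mathbf 1\{|y_t|\le r\}\big]\ge\tr\big(PD_\theta(J_\theta+\Id/b)^{-1}D_\theta^\top\big).
\]
\end{lemma}

The two bounds cannot simply be added, because the same rounds contribute to both. We use a dual measure for \eqref{eq:comp} to split $\Delta_f$ into an information part and a nonnegative remainder. Lemma~\ref{lem:info} applies to the first part and Lemma~\ref{lem:cr} to the second.

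\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:upper}
Fix a regular instance $f_0$ with admissible covariance $\Sigma$, and write $\pi_0=\pi_{f_0}$. The objects $V_0$, $W_w$, $H$ and $Q_g$ now refer to $f_0$.

\paragraph{Tracking.}
In case (i) of Definition~\ref{def:reg}, the tracker always plays $\pi_0$. In case (ii), it has a radius $\rho>0$, starts at $\pi_1=\pi_0$, and sets
\[
\bar p_t=\frac1t\sum_{i\le t}\big(\varphi(o_i)-A\pi_i\big),\qquad
\pi_{t+1}=\begin{cases}\Psi(\bar p_t)&\text{if }|\bar p_t-p_{f_0}|\le\rho,\\ \pi_0&\text{otherwise.}\end{cases}
\]
Here $t$ counts tracking rounds only. Under an instance $f$, write $y_t=\pi_t-\pi_f$ and $Y_t=\sum_{i\le t}y_iy_i^\top$.

\begin{lemma}\label{lem:track}
For each accuracy $\eta>0$, there are a radius $\rho$ and an open set $U\ni f_0$, within distance $\eta$ of $f_0$, with the following properties. All $\pi_t$, and all $\pi_f$ with $f\in U$, are within $\eta$ of $\pi_0$. Uniformly over $f\in U$, we have $\|\E_fY_n-\Sigma L\|\le\eta L$ for large $n$, and with probability $1-o(1)$,
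\[
\|Y_t-\Sigma\ln t\|\le\eta L\quad\text{and}\quad|y_t|\le L^{1/6}/\sqrt t\qquad\text{for all }t\le n.
\]
\end{lemma}

\paragraph{Monitoring.}
Suppose that the allocation $w$ satisfies
\begin{equation}\label{eq:strict}
W_w(g)>0\quad\text{and}\quad W_w(g)+\tfrac12\tr(Q_g\Sigma)>\tau(f_0,g)\qquad\text{for all }g\in\Lambda(f_0)\setminus V_0.
\end{equation}
We explore according to $w$ and then run the tracker.

\begin{lemma}\label{lem:monitor}
Every $g_0\in\F$ has a compact neighborhood $V$, a statistic $\chi$, a number $\eta_0>0$, and nonnegative processes $(\ev_t(g))_{0\le t\le n}$ for $g\in V$. The processes are functions of the data and are upper semicontinuous in $g$. For any tracker of accuracy $\eta\le\eta_0$ and all large $n$, the following hold.
\begin{itemize}
\item[(a)] Under each $g\in V$, the process $\ev_t(g)$ is a supermartingale with mean at most one.
\item[(b)] Uniformly over $f\in U$, with probability $1-o(1)$ under $f$, no $t\le n$ and $g\in V$ satisfy
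\begin{equation}\label{eq:alarm}
\Big|\sum_{i\le t}\big(\chi(o_i)-g[\pi_i]\chi\big)\Big|<\sqrt t\,L^{2/3}
\quad\text{and}\quad
\sum_{i\le t}\Delta_g(\pi_i)>L^2\big(1+\ev_t(g)\big).
\end{equation}
\end{itemize}
\end{lemma}

Condition \eqref{eq:alarm} says that $g$ is still plausible, and that the regret under $g$ is too large for the evidence against it. The process $\ev_t(g)$ bets on the correlation between $\pi_i-c$ and the residuals under $g$. It mixes over the center $c$ with weights \eqref{eq:omega}, which is how $\tau$ enters the upper bound.

A routine uses finitely many of these monitors, whose sets $V$ cover $\F$. It stops as soon as \eqref{eq:alarm} holds for one of them, or after $n$ tracking rounds.

\begin{lemma}\label{lem:routine}
If $\C(f_0)<v$, there are a routine and an open set $U\ni f_0$ with the following properties for large $n$. The expected regret of the routine is at most $vL$ on $U$ and at most $L^4$ on all of $\F$. Its alarm probability tends to zero uniformly on $U$.
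\end{lemma}

A wrong choice in Step 1 thus costs at most $L^4$, which a pilot of $\sqrt L$ rounds makes negligible. After a correct choice, a restart has probability $o(1)$.

\section{Instantiations}\label{sec:examples}
The propositions in this section are proved in Appendix~\ref{app:examples}.

\paragraph{Finite decision sets.}
Let $\F_0$ be a class as in \citet{dm}: $\Pi$ is finite, optimal decisions are unique, and the reward is a known bounded function of the observation, rescaled to $[0,1]$. Their complexity measure is
\[
\C_{\rm DM}(f)=\inf\Big\{\sum_\pi w_\pi\Delta_f(\pi):\ w\in\R_+^\Pi,\ W_w(g)\ge1\text{ for all }g\in\F_0\text{ with }\pi_g\ne\pi_f\Big\}.
\]
Their second condition implies that $\F_0$ is totally bounded in $L^1$. Their first condition implies that, for all $f\in\F_0$ and $\alpha,\epsilon>0$, the R\'enyi divergence $D_\zeta$ of some order $\zeta\in(0,1)$ satisfies
\begin{equation}\label{eq:renyi}
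D_\zeta(f[\pi]\|g[\pi])\ge\min\{\KL(f[\pi]\|g[\pi])-\epsilon,\ \alpha\}\qquad\text{for all }g\in\F_0,\ \pi\in\Pi.
\end{equation}

\begin{proposition}\label{prop:finite}
If $\F_0$ is totally bounded in $L^1$ and satisfies \eqref{eq:renyi}, then its closure $\F$ satisfies Condition~\ref{c:basic}, and $\C(f)\le\C_{\rm DM}(f)$ for every $f\in\F_0$.
\end{proposition}
Theorem~\ref{thm:upper} therefore implies their Theorem 5.2, without their third condition and without the rates in their first two.

\paragraph{Pricing with an unknown form of demand.}
A seller posts a price $\pi\in[1/2,8/5]$ and sees whether a sale occurs. A sale has probability $q(\pi)$, so the mean reward is $\pi q(\pi)$. Fix $m\in\{1,3\}$, and let $\F$ consist of the two families
\[
f_\theta:\ q(\pi)=1-\frac{\pi}{2\theta},\qquad\qquad g_\gamma:\ q(\pi)=\frac12-\frac{(\pi-\gamma)^m}{3},\qquad\theta,\gamma\in[0.98,1.02].
\]
The Graves--Lai program at $f_\theta$ has the value
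\[
\C_{\rm GL}(\theta)=\inf_{\pi\ne\theta}\frac{\Delta_{f_\theta}(\pi)}{\KL(f_\theta[\pi]\|g_\theta[\pi])}\in(0,\infty).
\]

\begin{proposition}\label{prop:price}
Every instance in this class is regular, and $\tau(f_\theta,g_\theta)=\frac32-\frac1{2m}$. For almost every $\theta$, the optimal constant of Corollary~\ref{cor} is
\[
\frac\theta2+\Big(1-\frac12\Big(1-\frac{2\theta}3\Big)^2\Big)\C_{\rm GL}(\theta)\quad\text{if }m=1,
\qquad\qquad
\frac\theta2+\frac56\,\C_{\rm GL}(\theta)\quad\text{if }m=3.
\]
\end{proposition}
In both cases, paying separately for estimation and exploration is strictly suboptimal. For $m=3$, keeping the classical threshold $1$ in \eqref{eq:comp} would give the factor $1/2$ in place of $5/6$, which is unattainable.

\paragraph{The null set is unavoidable.}
Keep only the family $f_\theta$, so that the optimal constant is $\theta/2$. Following Hodges' example of superefficiency, fix $\theta_0$ and post the price $\theta_0$ until the number of sales differs from $t/2$ by $\sqrt t\,L^{2/3}$. Then run Alg.~\ref{alg}.

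By Hoeffding's inequality, the regret at $\theta_0$ tends to zero. At any other $\theta$, the first phase lasts $O(L^{4/3}|\theta-\theta_0|^{-2})$ rounds, except with probability $1/n$, and each round costs $O(|\theta-\theta_0|^2)$. This algorithm is thus uniformly consistent. Since $\theta_0$ is arbitrary, Theorem~\ref{thm:lower} shows that no algorithm is optimal at every instance of this class.

\section{Conclusion}
We extended the theorem of Dong and Ma to continuous decisions and determined how estimation changes the Graves--Lai program. The following questions remain open.
\begin{enumerate}
\item The matching lower bound assumes analyticity and, where $\tau\ne\tau^\circ$, uniform consistency. It does not cover non-isolated optima on the boundary of $\Pi$. How far can these restrictions be relaxed?
\item Our routines are chosen by compactness, and we make no claim about running time or lower-order terms. Is there an efficient version with finite-time guarantees?
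\end{enumerate}

\appendix
\section{Proofs for the Upper Bound}
We use the following inequality in both bounds. Suppose that one of $x,x'\in\Pi$ lies in a fixed compact subset of $\inte\Pi$, or is a fixed isolated point. Then
\begin{equation}\label{eq:gap}
\Delta_g(x)\le2\Delta_g(x')+K|x-x'|^2\qquad\text{for all }g\in\F.
\end{equation}
If $|x-x'|$ is bounded below, this follows from $\Delta_g\le1$. Otherwise, either $x=x'$ or the bounded Hessian gives $\Delta_g(x)+\Delta_g(2x'-x)\le2\Delta_g(x')+K|x-x'|^2$, and we use $\Delta_g\ge0$.

We also use the maximal Azuma inequality on the $O(L)$ dyadic blocks of $[1,n]$. For martingale differences $\xi_i$ bounded by a fixed constant, it gives
\begin{equation}\label{eq:lil}
\Pr\Big(\exists t\le n:\ \Big|\sum_{i\le t}\xi_i\Big|>\sqrt t\,L^{1/7}\Big)\le KL\exp(-L^{2/7}/K)=o(1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
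In case (i), take $\chi_0=0$. In case (ii), we have $|\pi_{f'}-\pi_g|\le K|p_{f'}-p_g|$ near $f$, and
\[
p_{f'}-p_g=(f'-g)[\pi_{f'}]\varphi+\big(g[\pi_{f'}]\varphi-g[\pi_g]\varphi-A(\pi_{f'}-\pi_g)\big).
\]
On a small enough $V_0$, the bracket has norm at most $|\pi_{f'}-\pi_g|/(2K)$. Hence $|\pi_{f'}-\pi_g|\le2K|(f'-g)[\pi_{f'}]\varphi|$. By \eqref{eq:gap} with $x'=\pi_g$, a large multiple of $\varphi$ serves as $\chi_0$.

Take $U\subseteq V_0$, $V=V_0$ and $\chi=\chi_0$ in \eqref{eq:tau}. Then $\omega_\delta(g',c)\le\delta^2\mathbf 1\{|c-\pi_{g'}|\le2\delta\}$. So $S_\delta$ is bounded and $\tau(f,\cdot)=0$ on $V_0$.

Each $g\notin V_0$ differs from $f$ at some decision. By Pinsker's inequality, the divergence at that decision is bounded below near $g$. A finite cover of $\F\setminus V_0$ gives $w^0$, and $(1+k/2)w^0$ is feasible in \eqref{eq:comp}.\qed

\subsection{Proof of Lemma~\ref{lem:track}}
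Case (i) is trivial. In case (ii), let $G=\Psi'(p_{f_0})$, $C=\Cov_{f_0[\pi_0]}(\varphi)$ and $K_0=\|G\|+1$. Fix $0<\kappa\le1/(6K_0)$. In this proof, $K$ does not depend on $\kappa$, $\rho$ or $f$.

Choose $\rho\le\min\{1,\eta/K_0\}$ and a small $U$ with these properties:
\begin{itemize}
\item $\|\Psi'-G\|\le\kappa$ on the $\rho$-ball around $p_{f_0}$, and $|p_f-p_{f_0}|\le\rho/3$ for $f\in U$.
\item The $K_0\rho$-ball around $\pi_0$ lies in $\inte\Pi$. On this ball, for $f\in U$, the Jacobian of $f[\pi]\varphi$ is within $\kappa$ of $A$, and $\Cov_{f[\pi]}(\varphi)$ is within $\kappa$ of $C$.
\end{itemize}
All $\pi_t$ and $\pi_f$ then lie in the second ball.

\paragraph{Linearization.}
Let $M_t=\sum_{i\le t}(\varphi(o_i)-f[\pi_i]\varphi)$, $z_t=M_t/t$, $z_0=0$ and $\bar y_t=t^{-1}\sum_{i\le t}|y_i|$. Then
\[
|\bar p_t-p_f-z_t|\le\kappa\bar y_t\le2\kappa K_0\rho\le\rho/3.
\]
If $|z_t|\le\rho/3$, it follows that $y_{t+1}=\Psi(\bar p_t)-\Psi(p_f)$. Otherwise $|y_{t+1}|\le2K_0\rho\le6K_0|z_t|$. In both cases,
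\begin{equation}\label{eq:lin}
|y_{t+1}-Gz_t|\le K_0\kappa(|z_t|+\bar y_t)+7K_0|z_t|\,\mathbf 1\{|z_t|>\rho/3\}.
\end{equation}
Let $N=1+\#\{t\le n:|z_t|>\rho/3\}$. By Azuma's inequality, $\E_fN$ is bounded uniformly in $n$ and $f$. Put $Z_t=\sum_{i<t}z_iz_i^\top$ and $e_t^2=\sum_{i\le t}|y_i-Gz_{i-1}|^2$. Hardy's inequality $\sum_{i\le t}\bar y_i^2\le4\tr Y_t$ and \eqref{eq:lin} give
\[
e_t\le K_0\kappa\big(\sqrt{\tr Z_t}+2\sqrt{\tr Y_t}\big)+K\sqrt N.
\]
Since $\sqrt{\tr Y_t}\le\|G\|\sqrt{\tr Z_t}+e_t$, we get $e_t\le K(\kappa\sqrt{\tr Z_t}+\sqrt N)$. Consequently,
\begin{equation}\label{eq:YZ}
\|Y_t-GZ_tG^\top\|\le2\|G\|e_t\sqrt{\tr Z_t}+e_t^2\le K(\kappa\tr Z_t+N/\kappa).
\end{equation}

\paragraph{The sum of squares.}
We have
\[
Z_t=\sum_{i<t}\alpha_i\big(M_iM_i^\top-M_{i-1}M_{i-1}^\top\big),\qquad\alpha_i=\sum_{j=i}^{t-1}j^{-2}\le\frac2i,\qquad\sum_{i<t}\alpha_i=\ln t+O(1).
\]
The $i$th bracket has conditional mean within $\kappa$ of $C$ and second moment at most $Ki$. So $Z_t-C\ln t$ is a term of norm at most $\kappa L+K$, plus a sum of martingale differences whose second moment is at most $KL$. In particular, $\E_f\|Z_n-CL\|\le\kappa L+K\sqrt L$.

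Apply Chebyshev's inequality at the boundedly many times $\min\{n,\lceil n^{j\kappa}\rceil\}$, $j\ge0$. Between these times, use that $Z_t$ increases in the semidefinite order. With probability $1-o(1)$, we obtain $\|Z_t-C\ln t\|\le K\kappa L$ for all $t\le n$.

Since $GCG^\top=\Sigma$, both claims about $Y_t$ follow from \eqref{eq:YZ} and the bound on $\E_fN$, once $\kappa$ is small enough.

\paragraph{The pathwise bound.}
By \eqref{eq:lil}, with probability $1-o(1)$ we have $|z_t|\le L^{1/7}/\sqrt t$ for all $t\le n$. Suppose that $|y_i|\le L^{1/6}/\sqrt i$ for $i\le t$, which holds for $t=1$ when $n$ is large. Then $\bar y_t\le2L^{1/6}/\sqrt t$, and \eqref{eq:lin} gives
\[
|y_{t+1}|\le\big(KL^{1/7}+L^{1/6}/3\big)/\sqrt t\le L^{1/6}/\sqrt{t+1}
\]
for large $n$. Induction completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:monitor}}
We begin with two estimates that hold for any fixed $\chi$. Work under $f\in U$, on the event of Lemma~\ref{lem:track} and off the event in \eqref{eq:lil} for $\xi_i=\chi(o_i)-f[\pi_i]\chi$. Put $b_g=(f-g)[\pi_f]\chi$.

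The first sum in \eqref{eq:alarm} differs from $tb_g$ by at most $\sqrt t\,L^{1/7}+K\sum_{i\le t}|y_i|\le K\sqrt t\,L^{1/6}$, uniformly in $g$. The first inequality of \eqref{eq:alarm} therefore implies
\begin{equation}\label{eq:close}
|b_g|\le2L^{2/3}/\sqrt t.
\end{equation}
Also, by \eqref{eq:gap} in case (ii) and trivially in case (i),
\begin{equation}\label{eq:regg}
\sum_{i\le t}\Delta_g(\pi_i)\le2t\Delta_g(\pi_f)+KL.
\end{equation}

\paragraph{Case 1: $g_0\in V_0$ or $g_0\notin\Lambda(f_0)$.}
We can choose $V$, $\chi$ and $\eta_0$ so that $\Delta_g(\pi_f)\le|b_g|^2$ for all $g\in V$ and $f\in U$. For $g_0\in V_0$, this is Lemma~\ref{lem:comp}. For $g_0\notin\Lambda(f_0)$, take a large multiple of the indicator of a set to which $f_0[\pi_0]$ and $g_0[\pi_0]$ give different masses.

Put $\ev_t=0$. If \eqref{eq:close} holds, the right side of \eqref{eq:regg} is at most $8L^{4/3}+KL\le L^2$. So \eqref{eq:alarm} fails.

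\paragraph{Case 2: $g_0\in\Lambda(f_0)\setminus V_0$.}
Write $Q=Q_{g_0}$ and $I=\frac12\tr(Q\Sigma)$. By \eqref{eq:strict}, there are $0<W<W_w(g_0)$ and $a>\tau(f_0,g_0)$ such that
\[
\beta:=\min\{W,\ W+I-a\}>0.
\]
By \eqref{eq:tau}, there are compact neighborhoods $U_1$ of $f_0$ and $V$ of $g_0$, and a statistic $\chi$, such that
\begin{equation}\label{eq:stake}
S_\delta(g)\le K(1+\delta^{-2a})\qquad\text{for all }g\in V,\ \delta>0.
\end{equation}
Here we used that $S_\delta$ is bounded when $\delta$ is bounded below. Shrinking $V$ or appending coordinates to $\chi$ preserves \eqref{eq:stake}. In case (ii), we append $\sigma=\sigma_{g_0}$. We take $\eta_0$ small enough that $U\subseteq U_1$.

\emph{Evidence from exploration.}
The Donsker--Varadhan formula states that $\KL(p\|q)=\sup_\psi(p\psi-\ln qe^\psi)$ over bounded $\psi$. So there are bounded functions $\psi_\pi$ with
\[
\sum_\pi w_\pi\big(f_0[\pi]\psi_\pi-\ln g_0[\pi]e^{\psi_\pi}\big)>W.
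\]
Let $\ev^{\rm ex}(g)$ be the product of $e^{\psi_\pi(o)}/g[\pi]e^{\psi_\pi}$ over the exploration rounds $(\pi,o)$. It has mean one under $g$. Its numerator does not depend on $g$, and its denominator is deterministic. For small $V$ and $\eta_0$, continuity and Hoeffding's inequality show that $\inf_{g\in V}\ev^{\rm ex}(g)\ge n^W$ with probability $1-o(1)$, uniformly over $f\in U$.

\emph{Evidence from tracking.}
In case (i), put $X_t=0$ and $r=1$. In case (ii), fix $\kappa>0$, write $u_i=\pi_i-c$, and put
\[
X_t(g,c)=\sum_{i\le t}\Big(u_i^\top\big(\sigma(o_i)-g[\pi_i]\sigma\big)-\tfrac12u_i^\top(Q+\kappa\,\Id)u_i\Big).
\]
The covariance of $\sigma$ under $g_0[\pi_0]=f_0[\pi_0]$ is $Q$. The Jacobian of $(f_0-g_0)[\pi]\sigma$ at $\pi_0$ is also $Q$. By continuity, we can choose $r\le1$, $V$ and $\eta_0\le r$ so that, for $|\pi-\pi_0|\le r$, $|u|\le3r$, $g\in V$ and $f\in U$,
\[
\ln g[\pi]e^{u^\top(\sigma-g[\pi]\sigma)}\le\tfrac12u^\top(Q+\kappa\,\Id)u,\qquad\big\|\nabla\big((f-g)[\pi]\sigma\big)-Q\big\|\le\kappa.
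\]
The first bound makes $e^{X_t(g,c)}$ a supermartingale under $g$ whenever $|c-\pi_0|\le2r$.

Now suppose that \eqref{eq:close} holds and that $e=\pi_f-c$ satisfies $|e|\le r/\sqrt t$. Then $u_i=y_i+e$, and
\[
\sigma(o_i)-g[\pi_i]\sigma=\xi_i'+b'+Qy_i+r_i,
\]
where $\xi_i'=\sigma(o_i)-f[\pi_i]\sigma$, $b'=(f-g)[\pi_f]\sigma$, $|b'|\le|b_g|$ and $|r_i|\le\kappa|y_i|$. The terms of $X_t$ are bounded as follows.
\begin{itemize}
\item The martingale $\sum_{i\le t}y_i^\top\xi_i'$ does not depend on $(g,c)$ and has variance $O(L)$. By Doob's inequality, its absolute value stays below $L^{2/3}$ for all $t\le n$ with probability $1-o(1)$.
\item We have $|e^\top\sum_{i\le t}\xi_i'|\le L^{1/7}$ and $\sum_{i\le t}|u_i||b'|=O(L^{5/6})$.
\item The other terms containing $e$ are $O(|e|\sum_{i\le t}|y_i|+t|e|^2)=O(L^{1/6})$.
\item The remaining terms sum to at least $\frac12\tr(QY_t)-\frac32\kappa\tr Y_t$.
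\end{itemize}
Thus $X_t\ge I\ln t-K_1(\kappa+\eta)L-o(L)$, where $K_1$ depends only on $k$, $Q$ and $\Sigma$. Taking $\kappa$ and then $\eta_0$ small, we get for large $n$
\begin{equation}\label{eq:X}
X_t(g,c)\ge I\ln t-\beta L/2,
\end{equation}
simultaneously for all such $t$, $g$ and $c$. This is trivial in case (i), where $I=0$.

\emph{The mixture.}
Let $\delta_j=2^{-j/2}L$, and define
\[
\mu(g,c)=L^{-2}\sum_{j=0}^{\lceil\log_2n\rceil}2^{-ja}\,\delta_j^{-k-2}\,\omega_{\delta_j}(g,c),\qquad
\ev_t(g)=\ev^{\rm ex}(g)\int_{|c-\pi_0|\le2r}\mu(g,c)\,e^{X_t(g,c)}\,dc.
\]
By \eqref{eq:stake}, $\int\mu(g,c)\,dc\le K/L\le1$, which proves (a). Upper semicontinuity in $g$ follows from the reverse Fatou lemma.

For (b), suppose that \eqref{eq:close} holds and take $j=\lceil\log_2t\rceil$. Then $L/\sqrt{2t}\le\delta_j\le L/\sqrt t$. For $|c-\pi_f|\le r/\sqrt t$, the instance $f$ is feasible in \eqref{eq:omega}, so $\omega_{\delta_j}(g,c)\ge\Delta_g(\pi_f)$. Integrating over this ball and using \eqref{eq:X} gives
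\[
\ev_t(g)\ge\frac{n^{W-\beta/2}\,t^{I-a}}{KL^{k+4}}\;t\Delta_g(\pi_f)\ge t\Delta_g(\pi_f)
\]
for large $n$, because $n^Wt^{I-a}\ge n^\beta$ for $1\le t\le n$. By \eqref{eq:regg}, the second inequality in \eqref{eq:alarm} fails.\qed

\subsection{Proof of Lemma~\ref{lem:routine}}
Choose an admissible $\Sigma$ and a feasible $w$ whose total value in \eqref{eq:comp} is below $v$. Add a small multiple of $w^0$, so that \eqref{eq:strict} holds and the value stays below $v$. Cover $\F$ by finitely many neighborhoods from Lemma~\ref{lem:monitor}, and take $\eta$ below all their thresholds $\eta_0$.

The set of $g\in V$ satisfying \eqref{eq:alarm} is relatively open. So the alarm can be checked on a countable dense set and is measurable. By Lemma~\ref{lem:monitor}(b), its probability tends to zero uniformly on $U$.

Fix $\epsilon>0$. For small $\eta$ and $f\in U$, we have $\Delta_f\le\Delta_{f_0}+\epsilon$ and $\Delta_f(\pi_t)\le\frac12y_t^\top(H+\epsilon\,\Id)y_t$. The regret of the routine at $f$ is therefore at most
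\[
\sum_\pi\lceil w_\pi L\rceil(\Delta_{f_0}(\pi)+\epsilon)+\tfrac12\tr\big((H+\epsilon\,\Id)\,\E_fY_n\big).
\]
By Lemma~\ref{lem:track}, this is at most $vL$ for small $\epsilon,\eta$ and large $n$.

Now let the true instance be any $g\in\F$, and take a monitor with $g\in V$. By Azuma's inequality, the first inequality in \eqref{eq:alarm} holds for all $1\le t\le n$, except with probability $Kne^{-L^{4/3}/K}\le1/n$. When it holds, the tracking regret up to the stopping time is at most $1+\min\{n,L^2(1+\max_t\ev_t(g))\}$. Ville's inequality $\Pr_g(\max_t\ev_t(g)\ge x)\le1/x$ gives $\E_g\min\{n,\max_t\ev_t(g)\}\le1+L$. The expected regret is thus $O(L^3)$, uniformly in $g$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{The routines.}
For each rational $v$, the sets $U$ from Lemma~\ref{lem:routine} cover $\{f:\C(f)<v\}$. Countably many of them suffice, since $\F$ is second countable. List the resulting routines, over all $v$, with their sets $U_i$ and values $v_i$. Let $m_n\to\infty$ so slowly that, for large $n$, every routine $i\le m_n$ satisfies both regret bounds of the lemma and has alarm probability at most $1/m_n$ on $U_i$.

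\paragraph{The pilot.}
Fix $\epsilon>0$. The pairs of instances at distance at least $\epsilon$ form a compact set. So there are a number $\gamma>0$ and finitely many pairs (decision, event) such that any two of these instances differ by more than $\gamma$ in one of the corresponding probabilities.

Divide at most $\sqrt L$ rounds equally among these pairs. Take a finite subset of $\F$ that approximates the vector of probabilities within $\gamma/4$ in the maximum norm. Let $\hat f$ be its element closest to the empirical frequencies. If all frequencies are accurate to $\gamma/4$, then $\hat f$ is within $\epsilon$ of the truth. By Hoeffding's inequality, this fails with probability at most $Ke^{-\sqrt L/K}$. Letting $\epsilon=\epsilon_n\to0$ slowly gives a pilot that fails with probability at most $L^{-4}$ on every instance, for large $n$.

\paragraph{The regret.}
Gaps are nonnegative, so we may bound the regret by letting each attempt run to completion. The attempts are then independent and identically distributed. On every instance, they cost at most $\lceil L\rceil(\sqrt L+L^4)\le L^6$ in total. This proves the comparison with the backup.

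Suppose that $f\in U_j$. For large $n$, we have $j\le m_n$ and $U_j$ contains the closed $2\epsilon_n$-ball around $f$. If the pilot succeeds, $j$ is eligible in Step 1, and the chosen $i$ satisfies $f\in U_i$ and $v_i\le v_j$. One attempt thus has expected regret at most $\sqrt L+v_jL+1$. It ends before the horizon with probability at most $q_n=L^{-4}+1/m_n\to0$. Hence
\[
\reg_{f,n}\le\frac{\sqrt L+v_jL+1}{1-q_n}+nq_n^{L}=(v_j+o(1))L.
\]
If $\C(f)<\infty$, we can take $v_j$ arbitrarily close to $\C(f)$, which proves the first claim.

If all instances are regular, finitely many $U_j$ cover $\F$. A Lebesgue number for this cover makes the last bound uniform in $f$.\qed

\section{Proofs for the Lower Bound}
Fix a chart. For each $\theta$, we have the quadratic growth bound
\begin{equation}\label{eq:growth}
|\pi-\pi_\theta|^2\le K\Delta_{f_\theta}(\pi)\qquad\text{for all }\pi\in\Pi.
\end{equation}

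\subsection{Helper Lemmas}
``Definable'' refers to the structure $\R_{\rm an,exp}$. It contains the globally subanalytic sets and is o-minimal \citep{vdm94}. We use the following facts; see \citet{vdd98} for the first two.
\begin{itemize}
\item[(O1)] Definable sets, and also globally subanalytic sets, are closed under first-order constructions. A definable subset of $\R$ is a finite union of points and intervals. The boundary of a definable set is null. A definable family of nonempty sets has a definable selection.
\item[(O2)] A definable map is $C^1$ outside a closed null set. In a definable family of sets, the finite members have bounded size. In a definable family of functions of one variable, each member is continuous and monotone on a bounded number of pieces.
\item[(O3)] If a globally subanalytic set has bounded fibers, their volume is a definable function of the parameter \citep{clr00}.
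\end{itemize}

\begin{lemma}\label{lem:nearid}
Let $T\subseteq\Theta$ be measurable, and let $\Leb_T$ be Lebesgue measure restricted to $T$. Consider a definable family of maps $\Phi:\Theta\to\R^d$. There is a function $e(\rho)$, tending to zero as $\rho\downarrow0$, such that each member with $\sup_\theta|\Phi(\theta)-\theta|\le\rho$ satisfies $\|\Phi_*\Leb_T-\Leb_T\|_{\rm TV}\le e(\rho)$.
\end{lemma}
\begin{proof}
Push-forward is linear and contracts total variation, so we may assume that $T$ is an open box. Take members $\Phi_j$ within $\rho_j\to0$ of the identity. Applying (O2) along lines parallel to the axes gives $\int_T\|\Phi_j'-\Id\|\le K\rho_j$.

Let $T_j$ be the set of points of $T$ near which $\Phi_j$ is $C^1$ and $\|\Phi_j'-\Id\|<\sqrt{\rho_j}$. Then $\Leb(T\setminus T_j)\le K\sqrt{\rho_j}$. By the area formula, $(\Phi_j)_*\Leb_{T_j}$ has density $(1+O(\sqrt{\rho_j}))N_j$, where $N_j(x)=\#(T_j\cap\Phi_j^{-1}(x))$.

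These preimages are discrete and definable, hence finite. By (O2), the $N_j$ are uniformly bounded and lie in one definable family. They have a common bounded support, and (O2) along lines gives $\|N_j(\cdot+h)-N_j\|_1\le K|h|$. By the Kolmogorov--Riesz theorem, they are precompact in $L^1$. Since $\Phi_j$ tends uniformly to the identity, $N_j\to\mathbf 1_T$ against continuous test functions. Hence $N_j\to\mathbf 1_T$ in $L^1$.
\end{proof}

\begin{lemma}\label{lem:adm}
If $J_\theta$ has constant rank and $\ker J_\theta\subseteq\ker D_\theta$ near $\theta_0$, then $f_{\theta_0}$ is regular and $\Sigma_{\theta_0}$ is admissible.
\end{lemma}
\begin{proof}
If the rank $s$ is zero or the optimum is isolated, then $\pi_\theta$ is locally constant and case (i) applies. Otherwise, write $J,D$ for the values at $\theta_0$, and let the columns of $B$ be a basis of the range of $J$. Take $\varphi=B^\top\nabla_\theta\ln f_\theta[\pi_{\theta_0}]\big|_{\theta=\theta_0}$, and put $p(\theta)=f_\theta[\pi_\theta]\varphi-A\pi_\theta$.

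We have $p'(\theta_0)=B^\top J$, so $p$ is a submersion into $\R^s$ near $\theta_0$. If $h\in\ker J_\theta$, then the score at $(\theta,\pi_\theta)$ vanishes in direction $h$, and $D_\theta h=0$. Hence $p'(\theta)h=0$. Comparing dimensions gives $\ker p'(\theta)=\ker J_\theta\subseteq\ker D_\theta$.

So $\pi_\theta$ is constant on the local fibers of $p$, and $\pi_\theta=\Psi(p(\theta))$ for a $C^1$ map $\Psi$. Its derivative $G$ at $p(\theta_0)$ satisfies $GB^\top J=D$. The admissible covariance is $GB^\top JBG^\top=DJ^+D^\top$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
Fix rationals $a>0$ and $\epsilon\in(0,1)$. Let $V$ be the intersection of $\F$ with a closed ball of rational center and radius.

\paragraph{Step 1: a random perturbation of $\theta$.}
For $\theta\in\Theta$ and small $\rho,\delta>0$, form $\omega_\delta$ and $S_\delta$ with $U=\{f_{\theta'}:|\theta'-\theta|\le\rho\}$, and with $\chi$ the vector of indicators of all observations. The function $\omega_\delta(g',c)$ is globally subanalytic in $(\theta,\rho,\delta,g',c)$. By (O3) applied to its subgraph, its partial integrals in $c$ are definable. Define the definable sets
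\[
T_{\rho,\delta}=\{\theta:\exists g'\in V,\ S_\delta(g')\ge\delta^{-2a}\},\qquad
T=\{\theta:\text{for each small }\rho,\ \theta\in T_{\rho,\delta}\text{ for all small }\delta\}.
\]
Suppose that $\tau(f_\theta,g)>a$ for some $g$ in the relative interior of $V$. For each $\rho$, \eqref{eq:tau} shows that $\theta\in T_{\rho,\delta}$ for arbitrarily small $\delta$. By (O1), this holds for all small $\delta$. Thus $\theta\in T$.

For $\theta\in T_{\rho,\delta}$, select a witness $g'$ definably. Draw $c$ with density proportional to $\omega_\delta(g',c)$, and select definably a parameter $\theta'(c)$ that attains the maximum in \eqref{eq:omega}.

We generate $c$ from a uniform $u\in(0,1)^k$, taking $c_j$ to be the $u_j$-quantile of its conditional law given $c_1,\dots,c_{j-1}$. These conditional distribution functions are ratios of partial integrals of $\omega_\delta$. So $\Phi_u(\theta):=\theta'(c)$ is definable in $(\theta,\rho,\delta,u)$. Set $\Phi_u(\theta)=\theta$ wherever this construction is undefined. Then $|\Phi_u(\theta)-\theta|\le\rho$ everywhere.

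\paragraph{Step 2: counting.}
Set $\delta=n^{-1/2}$ and $B_\theta=\{\sum_{t\le n}|\pi_t-\pi_\theta|^2\le n^\epsilon\}$. Fix $\theta\in T_{\rho,\delta}$ with its witness $g'$. On the event $B_{\theta'(c)}$, inequality \eqref{eq:gap} and Cauchy--Schwarz give
\[
n\,\omega_\delta(g',c)\le2\sum_{t\le n}\Delta_{g'}(\pi_t)+Kn^\epsilon,\qquad
\Big|c-\frac1n\sum_{t\le n}\pi_t\Big|\le2\delta n^{\epsilon/2}.
\]
Integrate over $c$ for a fixed history, and then take expectations under $g'$. By uniform consistency,
\[
\int\omega_\delta(g',c)\,P_{g',n}(B_{\theta'(c)})\,dc\le K\delta^{k+2}n^{k\epsilon/2}(\reg_{g',n}+n^\epsilon)\le K\delta^{k+2}n^{(k+1)\epsilon}.
\]
On the other hand, $\int\omega_\delta(g',c)\,dc\ge\delta^{k+2}n^a$. By Markov's inequality, with probability at least $1-Kn^{-\epsilon}$ over $u$, the point $\Phi_u(\theta)$ lies in
\[
\mathcal G_n=\big\{\theta':\exists g'\in V,\ |(f_{\theta'}-g')[\pi_{\theta'}]\chi|\le n^{-1/2},\ P_{g',n}(B_{\theta'})\le n^{-a+(k+2)\epsilon}\big\}.
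\]
This set is a projection of a Borel set, so it is Lebesgue measurable. It does not depend on $\rho$.

\paragraph{Step 3: almost every parameter.}
Apply Lemma~\ref{lem:nearid} to each $\Phi_u$ and average over $u$. This gives
\[
\Leb(T\setminus\mathcal G_n)\le e(\rho)+\Leb(T\setminus T_{\rho,\delta})+Kn^{-\epsilon}.
\]
Letting $n\to\infty$ and then $\rho\to0$ shows that $\Leb(T\setminus\mathcal G_n)\to0$.

There are countably many triples $(V,a,\epsilon)$. By a diagonal argument and the Borel--Cantelli lemma, there is an infinite set $\mathcal N$ such that, for every triple, almost every $\theta\in T$ lies in $\mathcal G_n$ for all large $n\in\mathcal N$.

\paragraph{Step 4: change of measure.}
Take $\theta$ outside these countably many null sets, write $f=f_\theta$, and assume $\reg_{f,n}=O(L)$. Let $g\in\Lambda(f)$ and let $0<a<\tau(f,g)$ be rational. Let $V$ have diameter at most $\eta\le1$ and contain $g$ in its relative interior.

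Then $\theta\in T$, so $\theta\in\mathcal G_n$ for large $n\in\mathcal N$, with some witness $g'$. By \eqref{eq:growth}, $P_{f,n}(B_\theta)\to1$. Data processing gives
\begin{equation}\label{eq:dp}
\KL(P_{f,n}\|P_{g',n})\ge P_{f,n}(B_\theta)\ln\frac1{P_{g',n}(B_\theta)}-\ln2\ge\big(a-(k+2)\epsilon-o(1)\big)L.
\end{equation}
It remains to replace $g'$ by $g$. Write $y=\pi-\pi_f$. Since $g[\pi_f]=f[\pi_f]$ and the probabilities are jointly smooth,
\[
|f[\pi]-g[\pi]|\le K|y|,\qquad|g'[\pi]-g[\pi]|\le\delta+K\eta|y|.
\]
For probability vectors bounded away from zero, $|\KL(p\|q')-\KL(p\|q)|\le K|q'-q|(|p-q|+|q'-q|)$. The two divergences at $\pi$ therefore differ by at most $K(\eta|y|^2+\delta^2/\eta)$. By the chain rule and \eqref{eq:growth},
\begin{equation}\label{eq:transfer}
\KL(P_{f,n}\|P_{g',n})\le\KL(P_{f,n}\|P_{g,n})+K\eta\,\reg_{f,n}+K/\eta.
\end{equation}
Combine \eqref{eq:dp} and \eqref{eq:transfer}, and let $\eta,\epsilon\to0$ and $a\uparrow\tau(f,g)$. This proves the first claim.

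Now let the algorithm be only consistent. If $g'\in\Lambda(f)$ has $\Delta_{g'}(\pi_f)>0$, then by \eqref{eq:gap} the event $B_\theta$ forces linear regret under $g'$. So $P_{g',n}(B_\theta)\le n^{-1+o(1)}$, and the first inequality in \eqref{eq:dp} gives divergence at least $(1-o(1))L$. Inequality \eqref{eq:transfer} extends this to limits $g$ of such instances.\qed

\subsection{Proof of Lemma~\ref{lem:cr}}
Fix $M>0$ and $\epsilon\in(0,1)$. Let $\ell(x)=\min\{x^\top Px,M\}$ and $\mu=N(0,b\,\Id)$. Let $\beta(\theta)$ be the mean of $\ell$ under $N(0,D_\theta(J_\theta+\Id/b)^{-1}D_\theta^\top)$.

Take any integer sequence $t=t_n\in[n^\epsilon,n]$. Put $\varrho_n(\theta)=\E_{f_\theta}\ell(\sqrt t(\pi_t-\pi_\theta))$, with $\varrho_n=0$ outside the domain of the chart. We first show that, for each $\theta\in\Theta$,
\begin{equation}\label{eq:local}
\liminf_n\int\varrho_n(\theta+h/\sqrt t)\,\mu(dh)\ge\beta(\theta).
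\end{equation}
By consistency and \eqref{eq:growth}, $t^{-1}\sum_{i<t}\E_{f_\theta}|y_i|^2\to0$. So the average Fisher information of the rounds before $t$ tends to $J_\theta$ in probability. The scores are bounded, and the martingale central limit theorem gives
\[
Z_n:=t^{-1/2}\sum_{i<t}\nabla_\theta\ln f_\theta[\pi_i](o_i)\ \Rightarrow\ N(0,J_\theta).
\]
By Taylor's formula, for fixed $h$ the likelihood ratio of $\theta+h/\sqrt t$ to $\theta$ in these rounds is $\exp(h^\top Z_n-\frac12h^\top J_\theta h+o_P(1))$. The function $\ell$ is bounded and Lipschitz. For each $R>0$, it follows that
\[
\varrho_n(\theta+h/\sqrt t)\ge\E_{f_\theta}\Big[\mathbf 1\{|Z_n|<R\}\,e^{h^\top Z_n-h^\top J_\theta h/2}\,\ell(\sqrt t\,y_t-D_\theta h)\Big]-o(1).
\]
The error is dominated by the $\mu$-integrable function $Me^{R|h|}$.

The measure $e^{h^\top z-h^\top J_\theta h/2}\mu(dh)$ is a continuous positive factor $\nu(z)$ times a Gaussian law with covariance $(J_\theta+\Id/b)^{-1}$. Anderson's lemma states that shifting a centered Gaussian cannot decrease the mean of a loss with symmetric convex sublevel sets. After integrating over $h$, the right side is therefore at least
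\[
\beta(\theta)\,\E_{f_\theta}\big[\mathbf 1\{|Z_n|<R\}\nu(Z_n)\big]-o(1).
\]
Since $\nu$ has mean one under $N(0,J_\theta)$, letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq:local}.

Let $T\subseteq\Theta$ be measurable. Translations are continuous in $L^1$ and $0\le\varrho_n\le M$. So $\int_T\varrho_n$ differs by $o(1)$ from $\int_T\int\varrho_n(\theta+h/\sqrt t)\,\mu(dh)\,d\theta$. Fatou's lemma gives $\liminf_n\int_T\varrho_n\ge\int_T\beta$. Since the sequence $t_n$ was arbitrary, the uniformly bounded functions
\[
F_n(\theta)=\frac1L\sum_{n^\epsilon\le t\le n}\frac1t\,\E_{f_\theta}\ell(\sqrt t\,y_t)
\]
satisfy $\liminf_n\int_TF_n\ge(1-\epsilon)\int_T\beta$. As $T$ is arbitrary, the reverse Fatou lemma gives $\limsup_{n\in\mathcal N}F_n\ge(1-\epsilon)\beta$ almost everywhere.

Finally, for $t\ge n^\epsilon$,
\[
t^{-1}\ell(\sqrt t\,y)\le y^\top Py\,\mathbf 1\{|y|\le r\}+Mr^{-2}n^{-\epsilon}|y|^2.
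\]
By consistency and \eqref{eq:growth}, the last term contributes $o(1)$ in total. Let $M\to\infty$ and $\epsilon\to0$ along sequences.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $\mathcal N$ from Lemma~\ref{lem:info}. Discard the null set of that lemma, and those of Lemma~\ref{lem:cr} for all rational $P,r,b$. Also discard the boundaries of the definable sets $\{\operatorname{rank}J_\theta=s\}$ and $\{\ker J_\theta\subseteq\ker D_\theta\}$. Fix a remaining $\theta$ and write $f=f_\theta$.

If $\ker J_\theta\not\subseteq\ker D_\theta$, the bound of Lemma~\ref{lem:cr} with $P=\Id$ tends to infinity with $b$. By \eqref{eq:growth}, $\limsup_n\reg_{f,n}/L=\infty$. Otherwise, Lemma~\ref{lem:adm} shows that $f$ is regular and $\Sigma=\Sigma_\theta$ is admissible. We may then assume $\reg_{f,n}=O(L)$, since there is nothing to prove otherwise.

\paragraph{Duality.}
The constraints in \eqref{eq:comp} with $g\in V_0$ are vacuous by Lemma~\ref{lem:comp}. On the compact set $\Lambda'=\Lambda(f)\setminus V_0$, the function $\phi(g)=\tau(f,g)-\frac12\tr(Q_g\Sigma)$ is bounded and upper semicontinuous. Let $v^*$ be the infimum in \eqref{eq:comp}, and take $0<v<v^*$. In the space $C(\Lambda')$, the convex set
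\[
\Big\{W_w:\sum_\pi w_\pi\Delta_f(\pi)\le v\Big\}
\]
is disjoint from the open, convex, upward closed set $\{h:h>\phi\}$. The Hahn--Banach and Riesz theorems give a nonzero finite positive measure $\lambda$ such that
\[
\int W_w\,d\lambda\le\inf_{h>\phi}\int h\,d\lambda=\int\phi\,d\lambda\qquad\text{whenever }\sum_\pi w_\pi\Delta_f(\pi)\le v.
\]
Taking $w$ to be a small multiple of $w^0$ shows that $\int\phi\,d\lambda>0$. Normalize $\lambda$ so that $\int\phi\,d\lambda=v$. Taking $w$ to be a point mass of size $v/\Delta_f(\pi)$ then gives
\[
\int\KL(f[\pi]\|g[\pi])\,\lambda(dg)\le\Delta_f(\pi)
\]
for $\pi\ne\pi_f$. At $\pi_f$, both sides vanish. If $v^*=0$, we instead take $v=0$ and $\lambda=0$.

\paragraph{Splitting the regret.}
For $\epsilon\in(0,1)$, put $\lambda'=(1-\epsilon)\lambda$ and
\[
\ell(\pi)=\Delta_f(\pi)-\int\KL(f[\pi]\|g[\pi])\,\lambda'(dg)\ \ge\ \epsilon\Delta_f(\pi).
\]
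By the chain rule,
\begin{equation}\label{eq:split}
\frac{\reg_{f,n}}L=\frac1L\,\E_f\sum_{t\le n}\ell(\pi_t)+\int\frac{\KL(P_{f,n}\|P_{g,n})}L\,\lambda'(dg).
\end{equation}
By Lemma~\ref{lem:info} and Fatou's lemma, the last term has limit inferior at least $\int\tau(f,g)\,\lambda'(dg)$ along $\mathcal N$.

Let $P^*=H-\int Q_g\,\lambda'(dg)$. We claim that the first term has limit superior at least $\frac12\tr(P^*\Sigma)$ along $\mathcal N$. For an isolated optimum this is clear, since $\Sigma=0$. For an interior optimum, \eqref{eq:klquad} gives $\ell(\pi_f+y)=\frac12y^\top P^*y+o(|y|^2)$, and $P^*\succeq\epsilon H\succ0$. For each rational $0\prec P\prec P^*$, there is thus a rational $r>0$ with
\[
\ell(\pi_f+y)\ge\tfrac12y^\top Py\,\mathbf 1\{|y|\le r\}.
\]
The claim follows from Lemma~\ref{lem:cr} on letting $b\to\infty$ and $P\to P^*$.

Substituting both bounds in \eqref{eq:split} gives
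\[
\limsup_n\frac{\reg_{f,n}}L\ge\tfrac12\tr(H\Sigma)+\int\phi\,d\lambda'=\tfrac12\tr(H\Sigma)+(1-\epsilon)v.
\]
Letting $\epsilon\to0$ and $v\to v^*$ proves the bound.

The function $\tau^\circ(f,\cdot)$ is also upper semicontinuous, and it vanishes on $V_0$ by Lemma~\ref{lem:comp}. So the same proof gives the statement for consistent algorithms.\qed

\section{Missing Proofs in Section~\ref{sec:examples}}\label{app:examples}
\subsection{Proof of Proposition~\ref{prop:finite}}
The closure $\F$ is compact, and mean rewards are continuous on it because the reward function is bounded. Each $f\in\F_0$ satisfies case (i) of Definition~\ref{def:reg}. So $\Sigma=0$ is admissible and $\tau(f,\cdot)\le1$.

Let $w$ be feasible for $\C_{\rm DM}(f)$, and suppose that $\tau(f,g)>0$. Every neighborhood of $g$ then contains an instance for which $\pi_f$ is strictly suboptimal. So $g$ is a limit of instances $g_j\in\F_0$ with $\pi_{g_j}\ne\pi_f$, and these satisfy $W_w(g_j)\ge1$.

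Apply \eqref{eq:renyi} with $\alpha$ so large that $\alpha w_\pi\ge1$ whenever $w_\pi>0$. This gives
\[
\sum_\pi w_\pi D_\zeta(f[\pi]\|g_j[\pi])\ge1-\epsilon\sum_\pi w_\pi.
\]
By H\"older's inequality, $\int p^\zeta q^{1-\zeta}$ is continuous in $q\in L^1$. Also $D_\zeta\le\KL$. Letting $j\to\infty$ and then $\epsilon\to0$ gives $W_w(g)\ge1\ge\tau(f,g)$. Thus $w$ is feasible in \eqref{eq:comp}.\qed

\subsection{Proof of Proposition~\ref{prop:price}}
All sale probabilities lie in $(0,1)$, so Condition~\ref{c:an} holds, with $\F$ a disjoint union of two intervals. For $f_\theta$ we have $\Delta_{f_\theta}(\pi)=(\pi-\theta)^2/(2\theta)$. Hence
\[
\pi_\theta=\theta,\qquad H=1/\theta,\qquad J_\theta=1/\theta^2,\qquad\Sigma_\theta=\theta^2,\qquad\tfrac12H\Sigma_\theta=\theta/2.
\]
For $g_\gamma$, the derivative of the mean reward is $\frac12-\frac13(\pi-\gamma)^m-\frac m3\pi(\pi-\gamma)^{m-1}$. It is positive on $[1/2,\gamma]$, has negative derivative beyond $\gamma$, and is negative at $8/5$. So the optimum is unique, interior, nondegenerate and larger than $\gamma$. The Fisher information for $\gamma$ is positive there. Lemma~\ref{lem:adm}, applied to slightly larger parameter intervals, shows that all instances are regular.

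The sale probability of $f_\theta$ at its optimum is $1/2$. So $\Lambda(f_\theta)=\{f_\theta,g_\theta\}$, and $\Delta_{g_\theta}(\theta)>0$. For a nonconstant $\chi$, the quantity $|(f_{\theta'}-g_\gamma)[\theta']\chi|$ is a positive multiple of $|\theta'-\gamma|^m$. For small $U$ and $V$, the supremum of $\int\omega_\delta(g',c)\,dc$ over $g'\in V$ thus has order $\delta^{1/m}$. A constant $\chi$ only increases it. Hence $\tau(f_\theta,g_\theta)=(3-1/m)/2$.

Comparing the slopes of the two demand curves at $\theta$ gives $Q_{g_\theta}\Sigma_\theta=(1-2\theta/3)^2$ for $m=1$, and $Q_{g_\theta}\Sigma_\theta=1$ for $m=3$. The program has a single nontrivial constraint, so
\[
\C(f_\theta,\Sigma_\theta)=\theta/2+\big(\tau(f_\theta,g_\theta)-\tfrac12Q_{g_\theta}\Sigma_\theta\big)\,\C_{\rm GL}(\theta).
\]
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that this is the optimal constant for almost every $\theta$.\qed

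\end{document}
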